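\documentclass[a4paper, reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}

\begin{document}

\title[Gauge structure for exchangeable hypergraphs]{Canonical latent variables and gauge structure for exchangeable 3-uniform hypergraphs}
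\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hyperedges of an infinite exchangeable random hypergraph are conditionally independent given latent variables, which in general are neither unique nor observable. For dissociated $3$-uniform hypergraphs, we prove that these variables have a canonical form, unique up to isomorphism. The hypergraph determines them exactly up to a compact gauge group at each vertex and a compact group of global symmetries. Every compact metrizable group occurs as a gauge group, and uniqueness fails for $4$-uniform hypergraphs. As a consequence, we classify the exchangeable $3$-uniform hypergraphs in which subhypergraphs sharing at most two vertices are independent: they are generated by invariant kernels on compact homogeneous spaces. The proofs rest on a Malliavin structure, valid in every uniformity, whose definition involves no latent variable. It also yields a rate $n^{-1/2}$ of normal approximation for motif counts in any fixed dissociated model, provided that the leading chaoses are indexed by connected complexes.
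\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Malliavin calculus on a product space is built from one operation: forget a coordinate and average over it. These averages commute. This gives a gradient, a chaos decomposition and, together with Stein's method, bounds for normal approximation \cite{DH,Dobler}. Decreusefond and Vuong \cite{DV} extended the construction to variables which are independent given a latent variable $Z$. Their main example is an exchangeable $3$-uniform hypergraph whose hyperedges are drawn on the triangles of a hidden random graph. They handle the randomness of that graph by a decomposition designed for the example, and leave open the case of an arbitrary exchangeable hypergraph.

In that generality, the first difficulty is to say what $Z$ is. The Aldous--Hoover--Kallenberg theorem \cite{Aldous,Hoover,Kallenberg} provides latent labels on vertices and on pairs of vertices. But very different labels can generate the same hypergraph, and the labels may be invisible. For instance, put independent fair signs on the pairs, and keep a triple when the product of its three signs is $+1$. Flipping all the signs at one vertex leaves the hypergraph unchanged, so there is a separate ambiguity at every vertex. As in lattice gauge theory, we call such a change a gauge transformation.

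Our main result, Theorem~\ref{thm:main}, describes the ambiguity completely for every dissociated exchangeable $3$-uniform hypergraph on $\N$, that is, for every $3$-uniform hypergraphon. No regularity is assumed. There is a choice of labels without redundancy, and it is unique up to isomorphism. It carries a compact gauge group at each vertex and a compact group of global symmetries. A function of the labels can be computed from the hypergraph if and only if it is invariant under these groups. In particular, we determine when the latent layers can be read off the hypergraph, an issue discussed in \cite{Austin}. The uniqueness statement is false for $4$-uniform hypergraphs (Example~\ref{ex:four}).

The theorem has a consequence for motif counts. In the Erd\H{o}s--R\'enyi hypergraph, two copies of a motif which share at most two vertices are independent, and this is why the counts have small variance. Theorem~\ref{thm:homogeneous} finds all the exchangeable $3$-uniform hypergraphs with that property. They have no vertex labels, their pair labels are independent and uniform on a compact homogeneous space, and their kernel is invariant under gauge and global symmetries which together act transitively.

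For graphs, the corresponding theory is known. Graphons without twins are unique up to isomorphism \cite{BCL,Janson}. Lov\'asz and Szegedy \cite{LS} proved that their automorphism groups are compact, and described the vertex-transitive graphons. Vershik \cite{Vershik} and Vershik and Hab\"ock \cite{VH} proved uniqueness and compactness for functions of several independent arguments, which covers hypergraphs with vertex labels only. We follow these works in removing twins and in deducing compactness from Hilbert--Schmidt operators. In all of them, the symmetries are global. When pair labels are present, the equivalence theorems of Hoover, Kallenberg, and Elek and Szegedy \cite{Hoover,Kallenberg,ES} relate two representations through measure preserving maps which need not be invertible. They provide neither a canonical representation nor a group. The new difficulty is that two twin vertices may agree only after a change of the labels on all incident pairs, and these changes have to be made consistently at both ends of each pair. Gauge groups have a model-theoretic analogue in the groupoids of Hrushovski \cite{Hrushovski}, which we do not use.

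Our tool for comparing two sets of labels is an intrinsic Malliavin structure. For a finite set $S$ of vertices, forget all the hyperedges which contain $S$, and average over them. In any uniformity, this has the same effect as forgetting all the latent variables above $S$, whatever the representation (Theorem~\ref{thm:intrinsic}). Hence these averages commute, and every exchangeable hypergraph has a chaos decomposition indexed by simplicial complexes. For a single vertex or a single hyperedge, conditioning results of this kind are classical \cite[Chapter~7]{Kallenberg}. Our proof uses the box norms of Gowers \cite{Gowers} and dual functions in the manner of Host and Kra \cite{HK}. The law of the infinite hypergraph is fixed throughout, so the sparse regimes of \cite{DV} are not considered.

Section~\ref{sec:malliavin} constructs the Malliavin structure. Section~\ref{sec:latent} states and proves the main theorem. Section~\ref{sec:appli} contains the classification and the rates of normal approximation.

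\section{Intrinsic Malliavin structure}
\label{sec:malliavin}

\subsection{Preliminaries}

All spaces are standard Borel and all $\sigma$-fields are completed. Maps between probability spaces are considered up to null sets. An isomorphism is an invertible measure preserving map. The automorphisms of a probability space form a closed subgroup of the orthogonal group of its $L^2$ space, for the strong operator topology. We write $\N=\{1,2,\dots\}$ and $[n]=\{1,\dots,n\}$.

Two standard facts are used repeatedly. Given random elements $A$ and $B$, one can write $B=q(A,\theta)$ on an extension of the probability space, with $q$ Borel and $\theta$ uniform on $[0,1]$ and independent of $A$. We call this \emph{randomization}. Moreover, $B$ is a function of $A$ if and only if two copies of $B$ which are conditionally independent given $A$ are almost surely equal.

An \emph{array of order $k$} is a family $X$ of random elements indexed by the tuples of at most $k$ distinct positive integers, the empty tuple included. For a set $T$, let $X_T$ collect the entries whose index enumerates $T$, and let $X[A]=(X_T)_{T\subset A}$. The array is \emph{exchangeable} if its law is invariant under the permutations of $\N$. It is \emph{dissociated} if $X[A]$ and $X[B]$ are independent for disjoint $A$ and $B$. A $k$-uniform hypergraph is identified with the array $(X_e)_{|e|=k}$ of the indicators of its hyperedges.

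A \emph{representation} of $X$ consists of independent uniform variables $(U_T)_{|T|\le k}$ and Borel maps $f_r$ such that
\[
X_{(i_1,\dots,i_r)}=f_r\bigl((U_{\{i_a:\,a\in I\}})_{I\subset[r]}\bigr)\quad\text{a.s.}
\]
Every exchangeable array has a representation on an extension of the probability space, and $U_\emptyset$ can be omitted if the array is dissociated \cite[Theorem~7.22 and Lemma~7.35]{Kallenberg}. We call the conditional laws given $U_\emptyset$ the \emph{components} of $X$. They are exchangeable and dissociated. By the law of large numbers, they are the limits of empirical distributions along disjoint sets of vertices. In particular, a dissociated subarray keeps its law in almost every component.

\subsection{Malliavin operators}

\begin{definition}[Intrinsic gradient]
Let $X$ be an exchangeable array of order $k$. For $1\le|S|\le k$ and $F\in L^2(\sigma(X))$, set
\[
\sE_SF=\E[F\mid X_T,\ T\not\supset S],\qquad D_SF=F-\sE_SF .
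\]
\end{definition}

\begin{theorem}[Independence of the representation]
\label{thm:intrinsic}
For every representation $U$ of $X$ and every $F\in L^2(\sigma(X))$,
\[
\sE_SF=\E[F\mid U_T,\ T\not\supset S].
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:intrinsic}]
The $\sigma$-field on the right is the larger one. It therefore suffices to show that the right-hand side is a function of $(X_T)_{T\not\supset S}$. By density, we may assume that $F$ is a bounded function of $X[A]$ for a finite set $A\supset S$. Let
\[
\mathcal B=\bigcap_N\sigma\bigl(X_T:\ T\not\supset S,\ T\subset A\cup[N,\infty)\bigr),\qquad \Delta=F-\E[F\mid\mathcal B].
\]
By Kolmogorov's zero-one law, $\mathcal B\subset\sigma(U_T:T\subset A,\ T\not\supset S)$. Thus $\Delta$ is a bounded function of $U[A]$. It is also a function of $X[A\cup[N,\infty)]$ for every $N$.

Let $j:S\to\N\setminus A$ be injective. For $J\subset S$, let $\Delta_J^j$ be the copy of $\Delta$ in which each $a\in J$ is replaced by $j(a)$. By exchangeability, $\Delta_J^j$ is a function of $X[(A\setminus J)\cup j(J)\cup[N,\infty)]$ for every $N$. If $J\neq\emptyset$ and $N$ is large, that set of vertices does not contain $S$. Put $\Pi^j=\prod_{J\ne\emptyset}\Delta_J^j$. Along a sequence of maps $j$ with disjoint ranges, the variables $\Pi^j$ are conditionally i.i.d.\ given $U[A]$. Their averages converge to $\E[\Pi^j\mid U[A]]$, which is consequently $\mathcal B$-measurable. Since $\E[\Delta\mid\mathcal B]=0$, we get
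\begin{equation}
\label{eq:box}
\E\prod_{J\subset S}\Delta_J^j=\E\bigl[\Delta\,\E[\Pi^j\mid U[A]]\bigr]=0 .
\end{equation}

We recall the box inequality \cite{Gowers}, which results from $|S|$ applications of the Cauchy--Schwarz inequality. Let $c$ and $(b_a)_{a\in S}$ be real functions on a finite product $\prod_{a\in S}V_a$, where $|b_a|\le1$ and $b_a$ does not depend on the coordinate $a$. Then
\[
\Bigl|\operatorname*{avg}_j\ c(j)\prod_a b_a(j)\Bigr|^{2^{|S|}}\le\operatorname*{avg}_{j,j'}\ \prod_{J\subset S}c(j_{S\setminus J},j'_J).
\]
Take disjoint sets $V_a\subset\N\setminus A$ of size $n$. For each $a$, let $B_a$ be a function of $U[A\setminus\{a\}]$ bounded by $1$. Let $c(j)$ and $b_a(j)$ be the copies of $\Delta$ and $B_a$ in which $S$ is relabelled by $j$. Taking expectations, Jensen's inequality and \eqref{eq:box} give $|\E[\Delta\prod_aB_a]|^{2^{|S|}}=O(1/n)$, so this expectation vanishes.

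The products $\prod_aB_a$ are total in $L^2(U_T:T\subset A,\ T\not\supset S)$. Hence $\E[\Delta\mid U_T,\ T\not\supset S]=0$, that is, $\E[F\mid U_T,\ T\not\supset S]=\E[F\mid\mathcal B]$.
\end{proof}

\subsection{Chaos decomposition}

A \emph{complex} is a finite family $\Sigma$ of nonempty sets of size at most $k$, closed under taking nonempty subsets.

\begin{corollary}[Chaos decomposition]
\label{cor:chaos}
The operators $\sE_S$ commute. The operators
\[
\pi_\Sigma=\prod_{S\in\Sigma}D_S\prod_{S\notin\Sigma}\sE_S
\]
are mutually orthogonal projectors of $L^2(\sigma(X))$, and their sum over all complexes is the identity.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:chaos}]
Write the Hoeffding decomposition $F=\sum_{\mathcal H}F_{\mathcal H}$ with respect to $(U_T)_{T\ne\emptyset}$, conditionally on $U_\emptyset$. Here $\mathcal H$ ranges over the finite families of nonempty sets of size at most $k$. Conditioning on $(U_T)_{T\not\supset S}$ kills $F_{\mathcal H}$ if a member of $\mathcal H$ contains $S$, and fixes it otherwise. By Theorem~\ref{thm:intrinsic}, the $\sE_S$ commute and $\pi_\Sigma F$ is the sum of the $F_{\mathcal H}$ such that $\mathcal H$ generates the complex $\Sigma$.
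\end{proof}

The individual terms $F_{\mathcal H}$ depend on the representation, and need not be functions of $X$. They become intrinsic once they are grouped by complex.

\section{Canonical latent structure}
\label{sec:latent}

\subsection{Recipes and their symmetries}

In this section, hypergraphs are $3$-uniform. We use the following form of the recipes of \cite{Austin,DV}.

\begin{definition}[Recipe]
A recipe $\sR$ consists of:
\begin{itemize}
\item a probability space $(Y,\nu)$ of vertex labels;
\item a probability space $(\Omega,\mu)$ of oriented edges, with source and target maps $s,t:\Omega\to Y$ such that $(s,t)$ has law $\nu\otimes\nu$, and a measure preserving involution $u\mapsto\bar u$, the reversal, such that $s(\bar u)=t(u)$;
\item a Borel kernel $W:\Omega^3\to[0,1]$.
\end{itemize}
Fix a disintegration $(\mu_{xy})$ of $\mu$ over $(s,t)$, and put $\mu_x=\int\mu_{xy}\,\nu(dy)$. The latent array $Z$ is drawn as follows. The $Z_i$ are i.i.d.\ with law $\nu$. Given them, the $Z_{ij}$, $i<j$, are independent with laws $\mu_{Z_iZ_j}$, and $Z_{ji}=\bar Z_{ij}$. We require
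\[
P_{ijk}=W(Z_{ij},Z_{jk},Z_{ki})
\]
to be almost surely symmetric in $i,j,k$. Given $Z$, the $X_e$ are independent Bernoulli variables with parameters $P_e$.
\end{definition}

Every dissociated exchangeable hypergraph has a recipe: take $Z_i=U_i$ and $Z_{ij}=(U_i,U_j,U_{\{i,j\}})$ in a representation. Identities involving $W(u,v,w)$ are understood almost everywhere for the law of $(Z_{12},Z_{23},Z_{31})$. That law is preserved when one applies to $u$, $v$ and $w$ three automorphisms of $(\Omega,\mu)$ which fix the endpoints.

Let $\kappa_{xy}$ be the law of $(v,\bar w)$, where $w\sim\mu_x$ and $v\sim\mu_{y\,t(w)}$. It is the conditional law of $(Z_{23},Z_{31})$ given $(Z_1,Z_2)=(x,y)$.

\begin{definition}[Pure recipe]
The \emph{profile of an edge} $u$ is
\[
\varepsilon(u)=\bigl(s(u),\ t(u),\ W(u,\cdot,\cdot)\,\kappa_{s(u)t(u)}\bigr),
\]
where the last entry is a finite measure on $\Omega^2$. The \emph{profile of a vertex label} $x$ is the joint law $\tau(x)$ of $Z$ and $(P_{0jk})_{j,k\ge1}$, when an extra vertex $0$ with label $x$ is added. The recipe is \emph{edge-pure} if $\varepsilon$ is injective outside a null set. It is \emph{pure} if the same also holds for $\tau$.
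\end{definition}

Both profiles are Borel maps. For a map $g$ between edge spaces, we write $\bar g(u)=\overline{g(\bar u)}$.

\begin{definition}[Symmetries]
An \emph{isomorphism} from $\sR$ to $\sR'$ is a pair of isomorphisms $\alpha:Y\to Y'$ and $\beta:\Omega\to\Omega'$ such that
\[
s'\beta=\alpha s,\qquad\bar\beta=\beta,\qquad W'(\beta u,\beta v,\beta w)=W(u,v,w).
\]
The automorphisms of $\sR$ form the group $\Aut$.

A \emph{transport} from $x$ to $x'$ is an isomorphism $\varphi:(\Omega,\mu_x)\to(\Omega,\mu_{x'})$ such that $t\varphi=t$ and
\begin{equation}
\label{eq:transport}
W(\varphi u,v,\overline{\varphi w})=W(u,v,\bar w)\quad\text{a.s.},
\end{equation}
where $u,w\sim\mu_x$ are independent and $v\sim\mu_{t(u)t(w)}$. The transports from $x$ to itself form the \emph{gauge group} $G_x$.

Let $\cG$ be the group of measurable fields $(g_x)_{x\in Y}$ with $g_x\in G_x$. Equivalently, $\cG$ consists of the automorphisms $g$ of $(\Omega,\mu)$ which fix the endpoints and satisfy $W(gu,v,\bar gw)=W(u,v,w)$.
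\end{definition}

For $g\in\cG$, the \emph{gauge transformation at the vertex $i$} replaces every $Z_{ij}$ by $gZ_{ij}$, and $Z_{ji}$ by its reversal. An automorphism acts on all the labels at once. Both kinds of transformations preserve the law of $Z$ and fix the array $P$.

Let $\cI\subset\sigma(Z)$ be the $\sigma$-field of events invariant under the gauge transformations at every vertex. Since $\Aut$ normalizes $\cG$, it acts on $L^2(\cI)$. We denote the resulting group of operators by $\Gamma$.

\begin{theorem}[Canonical latent structure]
\label{thm:main}
Let $X$ be a dissociated exchangeable $3$-uniform hypergraph on $\N$.
\begin{enumerate}
\item It is generated by a pure recipe, which is unique up to isomorphism.
\item For this recipe, $F\in L^2(\sigma(Z))$ is a function of $X$ if and only if it is $\cI$-measurable and fixed by $\Gamma$.
\item For this recipe, $\Gamma$ is compact, and $G_x$ is compact for $\nu$-almost every $x$.
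\end{enumerate}
\end{theorem}

The proof occupies the next four subsections.

\subsection{Couplings of latent variables}

The Malliavin structure enters through the following lemma. Its second part says that the edges keep their conditional law when the vertex labels are enriched in any exchangeable way.

\begin{lemma}
\label{lem:layers}
The following holds for every recipe.
\begin{enumerate}
\item $P_e=\sE_eX_e$, and $\sigma(Z)\cap\sigma(X)=\sigma(P)$.
\item Let $U$ represent an exchangeable array which contains $Z$. Then the law of $Z_{12}$ given $U_\emptyset,U_1,U_2$ is $\mu_{Z_1Z_2}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
Represent $Z$ by $(U_T)_{|T|\le2}$, and put $X_e=\mathbf 1_{\{U_e\le P_e\}}$. Theorem~\ref{thm:intrinsic} with $S=e$ gives $P_e=\sE_eX_e$. If a bounded $F$ is a function of $Z$ and also of $X$, then $F=\E[F\mid Z]$ is a function of $P$, because $P$ determines the law of $X$ given $Z$. For (2), apply Theorem~\ref{thm:intrinsic} to the array $Z$ and $S=\{1,2\}$.
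\end{proof}

\begin{lemma}[Cancellation]
\label{lem:cancel}
Assume that the recipe is edge-pure.
\begin{enumerate}
\item Let $u,u'$ be random edges with law $\mu$ and the same endpoints. Let $(v,w)$ have law $\kappa_{s(u)t(u)}$ given $(u,u')$. If $W(u,v,w)=W(u',v,w)$ a.s., then $u=u'$ a.s.
\item For $g,h\in\cG$, we have $g\bar h=\bar hg$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cancel}]
In (1), Fubini's theorem gives $\varepsilon(u)=\varepsilon(u')$ a.s. For (2), consider the commutator of $g$ acting at the vertex $1$ and $h$ acting at the vertex $2$. It fixes $Z_{23}$, $Z_{31}$ and $P_{123}$, and replaces $Z_{12}$ by a function of $Z_{12}$. By (1), it fixes $Z_{12}$.
\end{proof}

Two labels related by a transport have the same profile. The next lemma provides a measurable converse.

\begin{lemma}[Construction of transports]
\label{lem:transport}
Assume that the recipe is edge-pure. Attach to $Z$ two extra vertices $0$ and $0'$, with labels $Z_0,Z_{0'}$ and edges $Z_{0j},Z_{0'j}$, $j\ge1$. Assume that:
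\begin{itemize}
\item each of the two extensions of $Z$ has the law prescribed by the recipe;
\item the joint law is invariant under the permutations of $\N$;
\item $P_{0jk}=P_{0'jk}$ a.s.\ for all $j,k$.
\end{itemize}
Then $Z_{0'j}=\varphi(Z_{0j})$ for all $j$, where $\varphi$ is a random transport from $Z_0$ to $Z_{0'}$. The maps $\varphi$ and $\varphi^{-1}$ depend measurably on $(Z_0,Z_{0'},\theta)$, for a uniform variable $\theta$ independent of $(Z_0,Z_{0'})$. Given $Z_0$, the pair $(Z_{0'},\theta)$ is independent of $(Z,(Z_{0j})_j)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
Regard $(Z_0,Z_{0'})$ as the entry indexed by the empty tuple, and $(Z_j,Z_{0j},Z_{0'j})$ as the entry indexed by $j$. Together with the $Z_{jk}$, they form an exchangeable array. Let $U$ be a representation of it. Given $Z_0$, the array $(Z,(Z_{0j})_j)$ is dissociated. Its law given $U_\emptyset$ is therefore its law given $Z_0$. The same holds for $0'$.

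Put $(u,u')=(Z_{01},Z_{0'1})$, $(w,w')=(Z_{02},Z_{0'2})$ and $v=Z_{12}$. Given $U_\emptyset$, these two pairs are i.i.d., with marginals $\mu_{Z_0}$ and $\mu_{Z_{0'}}$. By Lemma~\ref{lem:layers}(2), given $U_\emptyset$ and both pairs, $v$ has law $\mu_{t(u)t(w)}$. Moreover $t(u)=t(u')$ and
\begin{equation}
\label{eq:twolinks}
W(u,v,\bar w)=W(u',v,\bar w').
\end{equation}
Thus the law of $(v,w,w')$ given $(U_\emptyset,u,u')$ depends only on $(U_\emptyset,u')$. Draw two copies $u_1,u_2$ of $u$ which, given $(U_\emptyset,u')$, are independent of each other and of $(v,w,w')$. Both satisfy \eqref{eq:twolinks}, so $u_1=u_2$ by Lemma~\ref{lem:cancel}. Hence $u$ is a Borel function of $(U_\emptyset,u')$. Symmetrically, $u'$ is a Borel function of $(U_\emptyset,u)$.

This defines the isomorphism $\varphi$, and \eqref{eq:twolinks} becomes \eqref{eq:transport}. Finally, generate $U_\emptyset$ from $(Z_0,Z_{0'})$ and $\theta$ by randomization.
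\end{proof}

\subsection{Existence of a pure recipe}

\begin{proposition}
\label{prop:existence}
Every dissociated exchangeable $3$-uniform hypergraph is generated by a pure recipe.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:existence}]
We start from any recipe.

\emph{Step 1: edges.} The variable $W(u,v,w)$ is a function of $(\varepsilon(u),v,w)$, since Radon--Nikodym derivatives have jointly measurable versions. By symmetry, the same holds in the other two arguments. The three edges are independent given their endpoints, so the three corresponding conditional expectations commute. It follows that $W(u,v,w)$ is a function of $(\varepsilon(u),\varepsilon(v),\varepsilon(w))$.

The profile $\varepsilon(\bar u)$ is obtained from $\varepsilon(u)$ by exchanging the endpoints and pushing the measure forward by $(v,w)\mapsto(\bar w,\bar v)$. Replacing each edge by its profile thus gives a recipe for the same hypergraph. The new profile of $\varepsilon(u)$ determines the old profile of $u$, so the new recipe is edge-pure.

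\emph{Step 2: the redundant coordinate.} From now on, let $(Y,\nu)$ be the space of vertex profiles of this recipe. By randomization, a vertex label is a function of its profile $x$ and of an independent uniform variable $\xi$. Use $(x,\xi)$ as the vertex label, and append to each edge the new labels of its endpoints. We obtain an edge-pure recipe $\hat\sR$, with vertex space $Y\times[0,1]$ and edge space $(\hat\Omega,\hat\mu)$. The new vertex profile is the image of the old one by a fixed Markov kernel, and it determines the old one. So, outside a null set, two labels of $\hat\sR$ have the same profile if and only if they have the same first coordinate. It remains to remove $\xi$.

Take independent $x\sim\nu$ and uniform $\xi,\xi'$, and put $Z_0=(x,\xi)$ and $Z_{0'}=(x,\xi')$. Draw $(Z,(P_{0jk}))$ from their common profile. Then draw $(Z_{0j})_j$ and $(Z_{0'j})_j$ independently from their respective conditional laws. Lemma~\ref{lem:transport} applies. By Fubini's theorem, we can freeze $(\xi',\theta)$ at a value $(\xi_0,\theta_0)$. This gives a Borel map $c:\hat\Omega\to\hat\Omega$ which, for almost every $(x,\xi)$, is a transport from $(x,\xi)$ to $(x,\xi_0)$.

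Let $\xi(u)$ be the second coordinate of $s(u)$. The map $u\mapsto(\xi(u),c(u))$ is an isomorphism from $\hat\mu$ onto $\mathrm{Leb}\otimes\int\hat\mu_{(x,\xi_0)}\,\nu(dx)$. Let $\ell_\xi u$ be the edge whose image is $(\xi,c(u))$. For almost every $(\xi,\xi',u)$,
\begin{equation}
\label{eq:ell}
\ell_\xi\ell_{\xi'}u=\ell_\xi u .
\end{equation}

\emph{Step 3: the two ends of an edge.} Write $Z_i=(x_i,\xi_i)$, and give each vertex a further independent uniform variable $\xi'_i$. Let $\sigma_i$ exchange $\xi_i$ and $\xi_i'$, replace each $Z_{ij}$ by $\ell_{\xi'_i}Z_{ij}$, and replace $Z_{ji}$ by its reversal.

Use the $c(Z_{ij})$ as coordinates for the edges at $i$. Given the vertex labels, they are independent with laws $\hat\mu_{(x_i,\xi_0)Z_j}$, which do not involve $\xi_i$. By \eqref{eq:transport}, the array $P$ does not involve $\xi_i$ in these coordinates either. In these coordinates, $\sigma_i$ merely exchanges $\xi_i$ and $\xi_i'$. It is therefore a measure preserving involution which fixes $P$.

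The commutator of $\sigma_1$ and $\sigma_2$ fixes all the vertex variables, as well as $Z_{23}$, $Z_{31}$ and $P_{123}$. It replaces $Z_{12}$ by a function of $(Z_{12},\xi_1',\xi_2')$. By Lemma~\ref{lem:cancel}, it fixes $Z_{12}$. Hence, for almost every $(\xi,\zeta,u)$,
\begin{equation}
\label{eq:commute}
\ell_\xi\bar\ell_\zeta u=\bar\ell_\zeta\ell_\xi u .
\end{equation}

\emph{Step 4: the quotient.} Let $\psi(u)$ be the class of the map $(\xi,\zeta)\mapsto\ell_\xi\bar\ell_\zeta u$ in the standard Borel space $L^0([0,1]^2;\hat\Omega)$. It determines the $Y$-coordinates of the endpoints of $u$. By \eqref{eq:ell} and \eqref{eq:commute}, the variable $\psi_{12}=\psi(Z_{12})$ is fixed by $\sigma_1$ and $\sigma_2$. It has the following properties.
\begin{itemize}
\item Applying $\sigma_1\sigma_2$ shows that $(\xi_1,\xi_2,\psi_{12})$ and $(\xi'_1,\xi'_2,\psi_{12})$ have the same law. So $\psi_{12}$ is independent of $(\xi_1,\xi_2)$.
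\item Since $\sigma_1\sigma_2$ is an involution, $Z_{12}=\ell_{\xi_1}\bar\ell_{\xi_2}\bigl(\psi_{12}(\xi_1',\xi_2')\bigr)$. So $Z_{12}$ is a function of $(\xi_1,\xi_2,\psi_{12})$.
\item By \eqref{eq:commute}, $\psi(\bar u)(\xi,\zeta)=\overline{\psi(u)(\zeta,\xi)}$. This defines a reversal.
\item Since $\sigma_1\sigma_2\sigma_3$ fixes $P$,
\[
P_{123}=\int_{[0,1]^3}W\bigl(\psi_{12}(\xi,\zeta),\psi_{23}(\zeta,\eta),\psi_{31}(\eta,\xi)\bigr)\,d\xi\,d\zeta\,d\eta .
\]
\end{itemize}
Therefore $(x_i,\psi_{ij})$ is the latent array of a recipe $\sR$ over $Y$ which generates the same hypergraph. Moreover, $\hat\sR$ is isomorphic to $\sR$ with an independent uniform label added at each vertex, on which nothing depends.

The profile of an edge $(\xi,\zeta,\psi)$ of $\hat\sR$ is a function of $\xi$, $\zeta$ and the profile of $\psi$ in $\sR$. So $\sR$ is edge-pure. The profile of $(x,\xi)$ in $\hat\sR$ determines $x$, and is a function of the profile of $x$ in $\sR$. So $\sR$ is pure.
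\end{proof}

\subsection{Uniqueness and observable functionals}

\begin{proposition}[Rigidity]
\label{prop:rigidity}
Let $\sR$ and $\sR'$ be pure recipes. Let $(Z,Z')$ be a dissociated exchangeable coupling of their latent arrays such that $P=P'$. Then there are an isomorphism $(\alpha,\beta)$ from $\sR$ to $\sR'$, a measurable family $(g_\xi)_{\xi\in[0,1]}$ in $\cG$, and i.i.d.\ uniform variables $\xi_i$ independent of $Z$, such that
\[
Z'_i=\alpha(Z_i),\qquad Z'_{ij}=\beta\bigl(g_{\xi_i}\bar g_{\xi_j}Z_{ij}\bigr).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:rigidity}]
Let $U$ be a representation of $(Z,Z')$ without $U_\emptyset$.

\emph{Step 1: vertices.} Let $M(U_1)$ be the joint law of $(P_{1jk})_{j,k\ge2}$ and $U[\N\setminus\{1\}]$ given $U_1$. By Lemma~\ref{lem:layers}(2), given $U_1$ and $U[\N\setminus\{1\}]$, the $Z_{1j}$ are independent with laws $\mu_{Z_1Z_j}$. Hence $M(U_1)$ is a function of $Z_1$. It also determines $\tau(Z_1)$, and so it determines $Z_1$. The same holds for $Z'_1$, with the same $M$ because $P=P'$. Thus $Z_1'=\alpha(Z_1)$ for an isomorphism $\alpha$. We use it to identify $Y'$ with $Y$.

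\emph{Step 2: edges.} By randomization, generate $U_i$ from $Z_i$ and an independent uniform $\xi_i$. By Lemma~\ref{lem:layers}(2), the sequence $(\xi_i)$ is independent of $Z$. It is also independent of $Z'$.

Resample $U_{\{1,2\}}$ conditionally on $(\xi_1,\xi_2,Z_{12})$. This does not change $P_{123}$, $Z'_{23}$ or $Z'_{31}$. By Lemma~\ref{lem:cancel} applied to $\sR'$, it does not change $Z'_{12}$. So $Z'_{12}$ is a function of $(\xi_1,\xi_2,Z_{12})$, and the same holds with $Z$ and $Z'$ exchanged. We obtain a measurable family of isomorphisms $\Theta_{\xi\zeta}:\Omega\to\Omega'$, which preserve the endpoints, such that $Z'_{ij}=\Theta_{\xi_i\xi_j}Z_{ij}$. For almost every $(\xi,\zeta,\eta)$,
\begin{equation}
\label{eq:theta}
\bar\Theta_{\xi\zeta}=\Theta_{\zeta\xi},\qquad W'(\Theta_{\xi\zeta}u,\Theta_{\zeta\eta}v,\Theta_{\eta\xi}w)=W(u,v,w).
\end{equation}

\emph{Step 3: factorization.} Fix $\xi_0$ such that these properties hold at $\xi=\xi_0$ for almost every $(\zeta,\eta)$. Put $h_{\xi\zeta}=\Theta_{\xi_0\zeta}^{-1}\Theta_{\xi\zeta}$. Using \eqref{eq:theta} at $\xi_0$ and then at $\xi$, we find
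\[
W(h_{\xi\zeta}u,v,\bar h_{\xi\eta}w)=W'(\Theta_{\xi\zeta}u,\Theta_{\zeta\eta}v,\Theta_{\eta\xi}w)=W(u,v,w).
\]
Compare two values of $\zeta$ with the same $\xi$ and $\eta$. Lemma~\ref{lem:cancel}(1) shows that $h_{\xi\zeta}$ is almost everywhere independent of $\zeta$. We call it $g_\xi$. The last display then says that $g_\xi\in\cG$.

Now let $\beta_{\xi\zeta}=\Theta_{\xi\zeta}\,g_\xi^{-1}\bar g_\zeta^{-1}$. It equals $\Theta_{\xi_0\zeta}\,\bar g_\zeta^{-1}$, so it does not depend on $\xi$. By \eqref{eq:theta} and Lemma~\ref{lem:cancel}(2), $\bar\beta_{\xi\zeta}=\beta_{\zeta\xi}$. So it does not depend on $\zeta$ either, and its common value $\beta$ satisfies $\bar\beta=\beta$. We have $\Theta_{\xi\zeta}=\beta g_\xi\bar g_\zeta$. Since gauge transformations preserve $W$, \eqref{eq:theta} yields $W'(\beta u,\beta v,\beta w)=W(u,v,w)$.
\end{proof}

\begin{proof}[Proof of parts (1) and (2) of Theorem~\ref{thm:main}]
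Existence is Proposition~\ref{prop:existence}. Let two pure recipes generate the law of $X$. By Lemma~\ref{lem:layers}(1), their arrays $P$ and $P'$ have the same law. Couple $Z$ and $Z'$ so that $P=P'$ and they are conditionally independent given $P$. This coupling is exchangeable. Almost every component has the same two marginals, and satisfies $P=P'$. Proposition~\ref{prop:rigidity} applies to it, so the recipes are isomorphic.

If $F(Z)$ is a function of $X$, then it is a function of $P$, and hence invariant. Conversely, let $F$ be invariant under $\Aut$ and under the gauge transformations at each vertex. It is then invariant under simultaneous gauge transformations at all the vertices. Indeed, these are strong limits of finite products, as one checks on functions of finitely many labels. Take the above coupling with $\sR'=\sR$. Proposition~\ref{prop:rigidity} and Fubini's theorem give $F(Z')=F(Z)$ in almost every component. Thus two conditionally independent copies of $F$ given $P$ coincide. So $F$ is a function of $P$, and hence of $X$.
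\end{proof}

\subsection{Compactness}

A group of orthogonal operators is relatively compact if its finite-dimensional invariant subspaces span a dense subspace, for it then lies in a product of finite-dimensional orthogonal groups. The next lemma is the form of this principle which underlies \cite{VH,LS}.

\begin{lemma}
\label{lem:compact}
Let $K$ be a closed group of automorphisms of a probability space $\Lambda$. For each $r\in\N$, let $K$ also act by automorphisms on a probability space $\Lambda_r$, and let $k_r$ be a bounded $K$-invariant function on $\Lambda\times\Lambda_r$. If the map $u\mapsto(k_r(u,\cdot))_r\in\prod_rL^2(\Lambda_r)$ is injective outside a null set, then $K$ is compact.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
Let $A_r:L^2(\Lambda_r)\to L^2(\Lambda)$ be the operator with kernel $k_r$. The eigenspaces of $A_rA_r^*$ with nonzero eigenvalue are finite-dimensional and invariant, and consist of bounded functions. By the singular value expansions of the $k_r$, these functions separate points outside a null set. The unital algebra which they generate is therefore dense in $L^2(\Lambda)$. It is a union of finite-dimensional invariant subspaces.
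\end{proof}

This lemma does not apply directly to $\Aut$, which contains $g\bar g$ for every field $g\in\cG$ and need not be compact. We need a form of purity for several vertices at once. Write $Z_{\le m}$ and $Z_{>m}$ for the restrictions of $Z$ to $[m]$ and to its complement.

\begin{lemma}
\label{lem:joint}
For a pure recipe and every $m$, we have $\cI\subset\sigma(P,Z_{>m})$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:joint}]
Draw a conditionally independent copy $(Z_{1'},(Z_{1'j})_j)$ of $(Z_1,(Z_{1j})_j)$ given $(P,Z_{>1})$. Apply Lemma~\ref{lem:transport}, with $1$ and $1'$ in the roles of $0$ and $0'$. The labels $Z_1$ and $Z_{1'}$ are related by a transport, so they are equal by purity. Consequently $Z_{1'j}=g_\theta Z_{1j}$, where $g_\theta\in\cG$ and $\theta$ is independent of $Z$. Every $F\in L^2(\cI)$ thus takes the same value on both copies. This proves the case $m=1$.

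The operator $\E[\,\cdot\mid\cI]$ is the projector on the fixed vectors of a group of orthogonal operators. It therefore preserves every closed invariant subspace, and in particular $L^2(Z_{>1})$. Apply it to products $f(P)h(Z_{>1})$ with $f$ bounded. We find that $L^2(\cI)$ is the closed span of such products with $h$ gauge invariant. The array $Z_{>1}$ follows the same recipe, so the result follows by induction.
\end{proof}

\begin{proof}[Proof of part (3) of Theorem~\ref{thm:main}]
Let $f$ range over a countable family of bounded functions which determines the finite measures on $\Omega$. Let $b$ be a bounded Borel injection of $Y$ into the real line. The group $G_x$ consists exactly of the automorphisms of $(\Omega,\mu_x)$ which preserve the kernels
\[
(u,w)\mapsto b(t(u)),\qquad(u,w)\mapsto\int W(u,v,\bar w)f(v)\,\mu_{t(u)t(w)}(dv).
\]
It is therefore closed. Given $s(u)=x$, the sections of these kernels at $u$ determine $\varepsilon(u)$. By Lemma~\ref{lem:compact}, $G_x$ is compact for almost every $x$.

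We turn to $\Gamma$. Let $\cI_m=\cI\cap\sigma(Z_{\le m})$. Since $\E[\,\cdot\mid\cI]$ preserves $L^2(Z_{\le m})$, the union of the spaces $L^2(\cI_m)$ is dense in $L^2(\cI)$. Enumerate the monomials $f_r(P)$ in the entries of $P$. Define $A_r:L^2(\cI_m)\to L^2(Z_{>m})$ by
\[
\langle A_rF,h\rangle=\E[f_r(P)\,F\,h].
\]
As $Z_{\le m}$ and $Z_{>m}$ are independent, $A_r$ has a kernel bounded by $1$, so its Hilbert--Schmidt norm is at most $1$. It intertwines the actions of $\Aut$. Thus $\sum_r2^{-r}A_r^*A_r$ is a compact operator which commutes with $\Gamma$. It is injective by Lemma~\ref{lem:joint}. Its eigenspaces are finite-dimensional, invariant, and span $L^2(\cI_m)$. Hence $\Gamma$ is relatively compact.

It remains to show that $\Gamma$ is closed. Let $\gamma_n\in\Aut$ be such that $F\circ\gamma_n\to VF$ for all $F\in L^2(\cI)$. The couplings $(Z,\gamma_nZ)$ have fixed marginals. Along a subsequence, they converge to an exchangeable coupling $(Z,Z')$, in the sense that $\E[h(Z)F(\gamma_nZ)]\to\E[h(Z)F(Z')]$ for all square-integrable $h$ and $F$. Taking $h=VF$ shows that $F(Z')=VF(Z)$ a.s.\ for $F\in L^2(\cI)$. In particular $P'=P$.

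Choose a component with the same marginals, in which $P'=P$ and these identities hold for a countable dense set of $F$. Proposition~\ref{prop:rigidity} provides $\gamma\in\Aut$ such that $F(Z')=F(\gamma Z)$ for all $F\in L^2(\cI)$ in that component. So $V$ is induced by $\gamma$.
\end{proof}

\subsection{Consequences and examples}

\begin{corollary}[Observable latent variables]
\label{cor:observable}
A dissociated exchangeable $3$-uniform hypergraph $X$ has a recipe whose latent array is a function of $X$ if and only if the groups $\cG$ and $\Aut$ of its pure recipe are trivial.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:observable}]
By Theorem~\ref{thm:main}, it suffices to show that such a recipe is pure. By Lemma~\ref{lem:layers}, $Z$ is a function of $P$. The profile $\tau(x)$ determines the law of $P$ given $Z_1=x$, so it determines $x$. Moreover $P$, and hence $Z_{12}$, is a function of the array $(\varepsilon(Z_{ij}))$. The law of $Z_{12}$ given this array depends only on $\varepsilon(Z_{12})$, which therefore determines $Z_{12}$.
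\end{proof}

\begin{example}[Thinned triangles]
The model $\mathbb T^{(3)}(n,q,p)$ of \cite{DV}, with fixed $0<q<1$ and $p>0$, has $Y$ reduced to a point, $\Omega=\{0,1\}$ and $W(u,v,w)=p\,uvw$. This recipe is pure and both groups are trivial. So the hidden graph is a function of the infinite hypergraph.
\end{example}

\begin{example}[Every compact group occurs]
\label{ex:holonomy}
Let $G$ be a compact metrizable group, with a bi-invariant metric $\rho\le1$, and let $\chi(u)=1-\rho(u,1)$. Take $Y$ reduced to a point, $\Omega=G$ with its Haar measure, $\bar u=u^{-1}$ and
\[
W(u,v,w)=\chi(uvw).
\]
The function $\chi$ is continuous, and invariant under conjugation and inversion. It is maximal only at the identity, so the recipe is pure. For the same reason, \eqref{eq:transport} is equivalent to $\varphi(w)^{-1}\varphi(u)=w^{-1}u$ a.e., which means that $\varphi$ is a left translation. The gauge group is thus exactly $G$.

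By Theorem~\ref{thm:main}, the law of the hypergraph determines $G$. If $G$ is not trivial, Corollary~\ref{cor:observable} shows that no recipe has observable labels. The example of the introduction is $G=\{\pm1\}$.
\end{example}

\begin{example}[Uniqueness fails for $4$-uniform hypergraphs]
\label{ex:four}
Draw independent fair signs $Z_{ijk}$ for $i<j<k$. Extend them to all orderings either symmetrically or antisymmetrically. Both arrays are exchangeable. In both cases, the product
\[
Z_{ijk}Z_{ijl}Z_{ikl}Z_{jkl}
\]
is symmetric in $i,j,k,l$. Indeed, in the second case, an adjacent transposition exchanges two factors and changes the signs of the other two. Keep $\{i,j,k,l\}$ when the product is $+1$.

Evaluation on increasing indices shows that the two constructions give the same hypergraph. Neither has any redundancy: there are no labels on vertices or pairs, and changing the label of a triple changes the hyperedges above it. They are not isomorphic, since the permutations of a triple act trivially on its label in one case and not in the other.
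\end{example}

We do not know whether parts (2) and (3) of Theorem~\ref{thm:main} have an analogue for $k\ge4$.

\section{Application to motif estimation}
\label{sec:appli}

\subsection{Hypergraphs with the dependence structure of the Erd\H{o}s--R\'enyi model}

\begin{definition}[Homogeneous recipe]
A recipe is \emph{homogeneous} if $Y$ is a point, $\Omega$ is a compact metric space with a continuous reversal, and there are compact groups $G$ and $G^0$ of measure preserving homeomorphisms of $\Omega$ such that:
\begin{itemize}
\item $W(gu,v,\bar gw)=W(u,v,w)$ for $g\in G$;
\item $\bar\gamma=\gamma$ and $W(\gamma u,\gamma v,\gamma w)=W(u,v,w)$ for $\gamma\in G^0$;
\item the groups $G$, $\bar G=\{\bar g:g\in G\}$ and $G^0$ generate a compact group which acts transitively on $\Omega$.
\end{itemize}
\end{definition}

Example~\ref{ex:holonomy} is homogeneous, with $G^0$ trivial. For an example with $G$ trivial, let $\Omega$ be a sphere, $\bar u=u$, and $W$ a symmetric function of the three scalar products.

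\begin{theorem}[Classification]
\label{thm:homogeneous}
For an exchangeable $3$-uniform hypergraph $X$ on $\N$, the following are equivalent:
\begin{enumerate}
\item $X[A]$ and $X[B]$ are independent whenever $|A\cap B|\le2$;
\item $X$ is generated by a homogeneous recipe.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:homogeneous}]
Assume (2). If $|A\cap B|\le1$, the two subhypergraphs depend on disjoint families of independent variables. If $A\cap B=\{1,2\}$, they are conditionally independent given $Z_{12}$. For bounded $f$, the function $u\mapsto\E[f(X[A])\mid Z_{12}=u]$ is invariant under $G$, $\bar G$ and $G^0$. It is therefore constant, and (1) follows.

Assume (1). Then $X$ is dissociated, and we take its pure recipe. Suppose that a square-integrable function $F$ of $Z_{12}$ is also a function of $X$. It is the $L^2$ limit of functions of $X[\{1,\dots,n\}]$. By exchangeability, it is also the limit of the same functions of $X[\{1,2,n+1,\dots,2n-2\}]$. The two approximations are independent, so $F$ is constant. By Theorem~\ref{thm:main}(2), every function of $Z_{12}$ which is invariant under $\cG$, $\bar\cG$ and $\Aut$ is constant.

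By Theorem~\ref{thm:main}(3), the centered functions in $L^2(Y)$ form a sum of finite-dimensional invariant subspaces. If $\phi_1,\dots,\phi_r$ is an orthonormal basis of one of them, then $\sum_a\phi_a(Z_1)\phi_a(Z_2)$ is invariant and has variance $r$. Hence $r=0$, and $Y$ is a point.

Now $G=\cG$ is compact by Theorem~\ref{thm:main}(3). The group $G^0=\Aut$ is compact by Lemma~\ref{lem:compact}, applied to the kernel $W$ on $\Omega\times\Omega^2$. The groups $G$ and $\bar G$ commute, and $G^0$ normalizes both. So $K=G\,\bar G\,G^0$ is a compact group, and we have shown that it acts ergodically on $\Omega$. The reversal normalizes $K$. Together they generate a compact group $\hat K$, in which $K$ has index at most two.

An ergodic compact group of automorphisms of a standard probability space is isomorphic to its own action by translations on a quotient by a closed subgroup \cite{Mackey}, \cite[Section~2.1]{Zimmer}. We may thus take $\Omega=\hat K/K_0$. The orbits of the open subgroup $K$ are open, so they have positive measure. By ergodicity, there is only one.
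\end{proof}

\subsection{Rates of normal approximation}

Let $X$ be a dissociated exchangeable $k$-uniform hypergraph, with $k$ arbitrary. Let $H$ be a fixed $k$-uniform hypergraph with $m$ vertices. Let $f$ be the number of copies of $H$ in $X$ with vertex set $[m]$, and assume that $f$ is not constant. Let $N_n$ be the number of copies on $[n]$, and let $\bar N_n$ be its standardization.

Let $d$ be the least number of vertices of a nonempty complex $\Sigma$ with $\pi_\Sigma f\ne0$. The complexes which achieve this minimum are called \emph{leading}. By Section~\ref{sec:malliavin}, they depend only on $H$ and the law of $X$.

For graphs, the role of connectedness was found by Janson and Nowicki \cite{JN}, and rates are given in \cite{KR,Zhang}. Limit theorems which cover hypergraphons appear in \cite{GenU}. The following bound extends the exchangeable pair approach of \cite{Zhang}, and addresses the question at the end of \cite{DV} for a fixed hypergraphon. We write $d_W$ for the $1$-Wasserstein distance.

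\begin{proposition}
\label{prop:rate}
The variance of $N_n$ is of order $n^{2m-d}$. If every leading complex is connected, then
\[
d_W(\bar N_n,\Normal(0,1))\le Cn^{-1/2},
\]
where $C$ depends on $H$ and on the law of $X$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Take a representation without $U_\emptyset$, and write $\sE_i$ for $\sE_{\{i\}}$. For $I\subset[m]$, let $h_I$ be the sum of the $\pi_\Sigma f$ over the complexes with vertex set $I$. Define $h_I$ for other sets by relabelling. It is a bounded function of $U[I]$, and $\sE_ih_I=0$ for $i\in I$. We have the orthogonal expansion
\[
N_n-\E N_n=\sum_{r=d}^m\binom{n-r}{m-r}\sum_{I\subset[n],\,|I|=r}h_I .
\]
The term of index $r$ has variance $O(n^{2m-r})$, and this order is attained for $r=d$. So $\bar N_n$ is within $O(n^{-1/2})$ in $L^2$ of $F=b_n^{-1}\sum_{|I|=d}h_I$, where $b_n^2=\binom nd\E h_{[d]}^2$.

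Choose $i$ uniformly in $[n]$, and resample all the $U_T$ with $i\in T$. This gives an exchangeable pair $(F,F')$ with $\E[F'-F\mid U]=-(d/n)F$. Stein's bound \cite[Theorem~3.7]{Ross} implies
\[
d_W(F,\Normal(0,1))\le\frac nd\Bigl(\sqrt{\var\E[(F'-F)^2\mid U]}+\E|F'-F|^3\Bigr).
\]
Put $B_i=\sum_{I\ni i,\,|I|=d}h_I$ and $Q_i=B_i^2+\sE_iB_i^2$. Then $\E[(F'-F)^2\mid U]=(nb_n^2)^{-1}\sum_iQ_i$. A product of four variables $h_I$ is centered unless each of its vertices is covered at least twice. Hence $\E B_i^4=O(n^{2d-2})$, and $\E|F'-F|^3=O(n^{-3/2})$. It remains to prove that $\cov(Q_1,Q_2)=O(n^{2d-3})$.

Expand this covariance over the sets $I,J\ni1$ and $I',J'\ni2$. A term vanishes if some vertex is covered only once. There are $O(n^{2d-3})$ terms involving fewer than $2d$ vertices. In the remaining terms, each vertex is covered exactly twice. The operators $\sE_1$ and $\sE_2$ can then be dropped, and it suffices to show that $\cov(h_Ih_J,h_{I'}h_{J'})=0$.

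If $I=J$, the two products are independent. Otherwise $\E[h_Ih_J]=0$, and the sets $J,I',J'$ partition $I$ into at least two nonempty parts. By connectedness, each Hoeffding term of $h_I$ involves a variable $U_T$ such that $T$ meets two parts. That variable appears in none of the other three factors, so $\E[h_Ih_Jh_{I'}h_{J'}]=0$.
\end{proof}

\begin{corollary}
\label{cor:clt}
Let $X$ be an exchangeable $3$-uniform hypergraph which satisfies the conditions of Theorem~\ref{thm:homogeneous}. Then $\var N_n=O(n^{2m-3})$ for every $H$ with $m$ vertices. Whenever this order is attained, $d_W(\bar N_n,\Normal(0,1))=O(n^{-1/2})$. It is attained if $0<W<1$ and $H$ has at least one hyperedge.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:clt}]
Use a representation built from a homogeneous recipe. As $\E[f\mid Z_{12}]$ is constant, $d\ge3$. Given $U_1$ and $U[\N\setminus\{1\}]$, the edges $Z_{1j}$ are i.i.d.\ with law $\mu$, whatever the value of $U_1$. Therefore $D_{\{1\}}\prod_{j\ge2}\sE_{\{1,j\}}=0$, and $\pi_\Sigma=0$ whenever $\Sigma$ has an isolated vertex. A complex on three vertices without isolated vertices is connected, so Proposition~\ref{prop:rate} applies when $d=3$.

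Under the last assumptions, $\E[f\,(X_{123}-P_{123})]>0$. So $\E[f\mid U[\{1,2,3\}]]$ is not constant, and $d=3$.
\end{proof}

\end{document}
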